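\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\EXP}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}

\title{When Does the Age of Information Determine\\ the Cost of Feedback Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the age of information determines the regulation cost of a linear Gaussian plant when communication depends on the state. The delivery time of a packet may be any function of independent randomness and of the trajectory up to its timestamp. This covers event triggers, state-dependent processing delays, losses, and reordering. The controller may use whatever the packets and the silence convey. Suppose that the state matrix $A$ and the noise covariance $W\succ0$ satisfy $AWA^T\preceq W$. We prove that, under every such protocol, the quadratic cost in excess of the full-information cost is at least $5-2\sqrt6$ times the amount predicted by the age alone, whatever the controller. With the certainty-equivalent controller, it is at most $5+2\sqrt6$ times that amount. These constants hold for all dimensions and horizons, and are best possible. We then prove that either bound on the mean-square error holds with a plant-dependent constant if and only if the spectral radius of $A$ is at most one. For the remaining plants, we determine exactly which i.i.d.\ Bernoulli transmission patterns are compatible with a bounded mean-square error. For a scalar plant and silence probability $p$, dependence on the state relaxes the classical condition $pA^2<1$ to $p^3A^2<1$.
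\end{abstract}

\section{Introduction}
The subject of this paper is feedback control over a network that reacts to the data it carries. Consider a vehicle that is steered remotely from camera images. An event trigger may send an image only when the vehicle has drifted, an unusual scene may take longer to process than an ordinary one, and a later image may overtake an earlier one. The network operator can easily measure how old the information at the controller is. The control designer needs to know what the missing information costs. Our objective is to find out when the first quantity determines the second.

If the delivery times are independent of the plant noise, the cost is exactly the expectation of a known function of the \emph{age of information}~\cite{yates}. Soleymani, Baras, and Johansson~\cite{source} compared the age with the \emph{value of information} in a loop with random processing delays. They showed that the value becomes a function of the ages when the event trigger sees only timestamps. They also observed that this restriction degrades the performance, and that under the unrestricted trigger the value can stay small while the age grows. It is then natural to ask whether any relation between cost and age survives once communication depends on the state.

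We show that a two-sided relation survives for \emph{every} protocol, optimal or not, in which the fate of a packet does not depend on the noise after its timestamp. For plants with $AWA^T\preceq W$, the accumulated cost is at least $5-2\sqrt6\approx0.101$ times the age formula for every controller, and at most $5+2\sqrt6\approx9.899$ times the age formula for the certainty-equivalent controller (Theorem~\ref{thm:main} and Corollary~\ref{cor:control}). Neither constant can be improved (Proposition~\ref{prop:sharp}). For these plants, any such protocol can therefore be replaced by a state-blind one with exactly the same traffic statistics, at the price of a factor $5+2\sqrt6$ in the excess cost. Bounds with plant-dependent constants hold precisely for the plants without exponentially unstable modes (Theorem~\ref{thm:iff}). For the other plants, we quantify the failure by an exact stability threshold for Bernoulli traffic (Theorem~\ref{thm:bern}).

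Several earlier works bear on this question. {\AA}str\"om and Bernhardsson~\cite{astrom} found that threshold sampling of a scalar integrator is three times better than periodic sampling at the same rate. Sun \emph{et al.}~\cite{sun} and Ornee and Sun~\cite{ornee} derived the optimal signal-aware and signal-agnostic samplers of the scalar Wiener and Ornstein--Uhlenbeck processes under independent random delays. Cogill \emph{et al.}~\cite{cogill} constructed an event trigger whose cost is within a factor of six of the optimum. Etcibasi \emph{et al.}~\cite{etcibasi} expressed the cost of a scalar loop through the law of the inter-transmission times, for state-independent schedules. Luo \emph{et al.}~\cite{luo} exhibited a sampler of the Wiener process whose silence allows the estimator to remove about $82\%$ of the mean-square error. These works treat particular, optimal, or state-independent policies. The closest result that we know for all policies is the sharp fourth-moment inequality for stopped Brownian motion; see Davis~\cite{davis}. It yields the constants $5\pm2\sqrt6$ for a scalar Wiener process with no delay and an estimator that holds the last sample. In our setting, the error is in general not a martingale, the estimator is arbitrary, and the freshest timestamp is a last time rather than a stopping time. Martingale moment inequalities can fail at last times~\cite{nikeghbali}. Our approach is to pool all pairs of a delivered packet and a later time into a single killed Brownian motion, whose survival function is controlled by a pathwise counting argument.

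Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} closing remarks.

\section{Problem Statement}\label{sec:problem}
The plant has an $n$-dimensional state and evolves according to
\begin{align}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad k\ge0,
\end{align}
where $x_0$ is known and the $w_k$ are independent Gaussian vectors with zero mean and covariance $W\succ0$. The eigenvalues of $A$ are $\lambda_1,\dots,\lambda_n$, in order of nonincreasing modulus, and $\rho=|\lambda_1|$. All other randomness, such as channel states and coin tosses, is collected in a $\sigma$-field $\G$ that is independent of the noise. We set $\F_k=\G\vee\sigma(w_0,\dots,w_{k-1})$.

\begin{definition}\label{def:protocol}
A \emph{causal protocol} is a sequence of delivery times $D_s\in\{s+1,s+2,\dots\}\cup\{\infty\}$, $s\ge0$, such that $D_0=1$ and $D_s$ is $\F_s$-measurable. It is \emph{state-blind} if every $D_s$ is $\G$-measurable. The freshest timestamp and the age of information at the controller at time $k\ge1$ are
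\[
\sigma_k=\max\{s: D_s\le k\},\qquad \eta_k=k-\sigma_k .
\]
\end{definition}

Here, $D_s$ is the time at which the packet with timestamp $s$ reaches the controller, and $D_s=\infty$ means that it is lost or never sent. No ordering, stationarity, or moment condition is imposed.

\begin{definition}\label{def:admissible}
A sequence $(z_k)_{k\ge1}$ of random variables or vectors is \emph{admissible} if, for all $s<k$, $z_k$ coincides on $\{\sigma_k=s\}$ with an $\F_s$-measurable variable or vector.
\end{definition}

Suppose that packet $s$ carries any $\F_s$-measurable message, for instance the whole trajectory up to time $s$. Then every function of $\G$, the packets received by time $k$, and their delivery times is admissible, because on $\{\sigma_k=s\}$ the received packets are those with $r\le s$ and $D_r\le k$. This includes the conditional mean that exploits the signaling effect of silence. Throughout, $u_0$ is $\G$-measurable, $(u_k)_{k\ge1}$ is admissible, and all inputs are square integrable.

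The loop of~\cite{source}, with a known initial state and a transmission at time $0$, is a special case. Put the processing delays and the randomization of the trigger in $\G$, and let $\zeta_k$ be the age at the trigger. Then $k-\zeta_k$ is $\G$-measurable and nondecreasing. By induction on $k$, on $\{k-\zeta_k=s\}$ the information of the trigger, and hence its decision $\delta_k$, is determined by $\F_s$. Therefore, $D_s=1+\min\{k:k-\zeta_k=s,\ \delta_k=1\}$ is $\F_s$-measurable, and the times of repeated transmissions can be counted as part of the message. Definition~\ref{def:protocol} also allows the delay of a packet to depend on its content. It does not allow the fate of a packet to depend on later noise, as happens when a newer state-triggered packet preempts it.

Let us define
\[
\varepsilon_{s,k}=\sum_{j=s}^{k-1}A^{k-1-j}w_j,\qquad
\Sigma_t=\sum_{j=0}^{t-1}A^jW(A^j)^T .
\]
The vector $\varepsilon_{s,k}$ is independent of $\F_s$ and has covariance $\Sigma_{k-s}$. The usual predictor and its error are
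\[
\bar x_k=A^{\eta_k}x_{\sigma_k}+\sum_{t=1}^{\eta_k}A^{t-1}Bu_{k-t},\qquad
e_k=x_k-\bar x_k=\varepsilon_{\sigma_k,k},
\]
with $\bar x_0=x_0$.

For the control problem, let $Q\succeq0$ and $R\succ0$, and let $S\succeq0$ solve the Riccati equation $S=Q+A^TSA-\Gamma$, where $\Lambda=B^TSB+R$, $L=\Lambda^{-1}B^TSA$, and $\Gamma=L^T\Lambda L$. Such a solution exists if $(A,B)$ is stabilizable. Completing squares gives
\[
\EXP\Big[\sum_{k=0}^N\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_{N+1}\|_S^2\Big]
=\|x_0\|_S^2+(N+1)\tr(SW)+J,
\]
where $J$ is the first of the two quantities
\begin{align}\label{eq:costs}
J=\sum_{k=0}^N\EXP\|u_k+Lx_k\|_\Lambda^2,\qquad
J_{\rm age}=\sum_{k=1}^N\EXP\tr(\Gamma\Sigma_{\eta_k}).
\end{align}
Thus, $J$ is the total value of the information that the controller lacks. For the certainty-equivalent controller $u_k=-L\bar x_k$, it equals $\sum_{k=1}^N\EXP\|e_k\|_\Gamma^2$. This is the kind of regulation loss from which the value of a single packet is derived in~\cite{source}. The quantity $J_{\rm age}$ depends on the protocol only through the law of the age. For a state-blind protocol, conditioning on $\G$ shows that the certainty-equivalent controller gives $J=J_{\rm age}$. We seek the relation between $J$ and $J_{\rm age}$ for all causal protocols.

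\section{Main Results}\label{sec:main}
The plant will enter our bounds only through the growth of $\Sigma_t$, which we measure as follows.

\begin{definition}
Let $q$ be a positive integer. A direction $h\in\mathbb{R}^n\setminus\{0\}$ has \emph{index} $q$ if $t^{-q}\,h^T\Sigma_th$ is nonincreasing in $t\ge1$. The plant has index $q$ if every direction has index $q$.
\end{definition}

\begin{lemma}\label{lem:index}
If $AWA^T\preceq W$, the plant has index $1$. If $\rho\le1$, the plant has index $q$ for some $q$.
\end{lemma}

\begin{proof}
Let $f(t)=h^T\Sigma_th$. If $AWA^T\preceq W$, the matrices $A^jW(A^j)^T$ are nonincreasing in $j$. Hence, $f(t)/t$ is the running average of a nonincreasing sequence, which proves the first claim.

Let $\rho\le1$. It suffices to find $K$, independent of $h$ and $t$, such that $f(t+1)-f(t)\le Kf(t)/t$. Indeed, we then have $f(t+1)/f(t)\le(1+1/t)^q$ for every positive integer $q\ge K$. With $M=A^T$, the required inequality is
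\begin{align}\label{eq:nik}
t\,\|M^th\|^2\le K\sum_{j=0}^{t-1}\|M^jh\|^2
\end{align}
in the norm $\|\cdot\|_W$. A change of norm only changes $K$. We may therefore take $h$ complex and $M$ a single Jordan block with eigenvalue $\lambda$, $|\lambda|\le1$. For $t<n$, the term $j=0$ gives \eqref{eq:nik}. Let $t\ge n$. If $\lambda=0$, the left side vanishes. Otherwise, $M^jh=\lambda^jP(j)$ for a vector polynomial $P$ of degree less than $n$. Put $d=\lfloor t/n\rfloor\ge t/(2n)$. For $0\le i<d$, Lagrange interpolation at the nodes $i,i+d,\dots,i+(n-1)d$ gives
\[
\|P(t)\|\le(2n)^{n-1}\sum_{l=0}^{n-1}\|P(i+ld)\| .
\]
Squaring and summing over $i$, we get $d\,\|P(t)\|^2\le n(2n)^{2n-2}\sum_{j<t}\|P(j)\|^2$. Since $|\lambda|^{2t}\le|\lambda|^{2j}$ for $j<t$, this implies \eqref{eq:nik}.
\end{proof}

The condition $AWA^T\preceq W$ holds for every scalar plant with $|A|\le1$, and for every plant with $\|A\|\le1$ and isotropic noise. The next lemma shows that an arbitrary estimator can only shift the error by a quantity that is fixed at the freshest timestamp.

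\begin{lemma}\label{lem:shift}
Let $H$ be a matrix with $n$ columns, and let $(z_k)$ be an admissible sequence of matching dimension. For all $s<k$, there is an $\F_s$-measurable $\xi_{s,k}$ such that $Hx_k-z_k=H\varepsilon_{s,k}-\xi_{s,k}$ on $\{\sigma_k=s\}$.
\end{lemma}

\begin{proof}
On $\{\sigma_k=s\}$ we have $\sigma_j=\max\{r\le s:D_r\le j\}$ for $1\le j\le k$, and the right side is $\F_s$-measurable. By Definition~\ref{def:admissible}, each of $u_0,\dots,u_{k-1}$ and $z_k$ then coincides on this event with an $\F_s$-measurable vector. By \eqref{eq:plant}, $x_k-\varepsilon_{s,k}$ is a linear function of $x_0$, these inputs, and $w_0,\dots,w_{s-1}$.
\end{proof}

We continue with a combinatorial property of delivery times. Fix a horizon $N\ge1$ and a realization of the protocol. A pair $(s,k)$ with $0\le s<k\le N$ and $D_s\le k$ is called \emph{current} if $s=\sigma_k$, and \emph{superseded} otherwise. We define its \emph{lifetime} by
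\[
T_{s,k}=\min\{r>s:D_r\le k\}-s .
\]
The lifetime is infinite for a current pair, and lies between $1$ and $k-s-1$ for a superseded pair. Let $\nu_1=1$, and let $\nu_q=q+1$ for $q\ge2$.

\begin{lemma}\label{lem:count}
Let $f$ be positive and nondecreasing on the positive integers, with $t^{-q}f(t)$ nonincreasing. For every $\alpha\in(0,1]$,
\begin{align}\label{eq:count}
\sum_{\substack{0\le s<k\le N\\ D_s\le k}}f(k-s)\,\mathbf{1}\{T_{s,k}>\alpha(k-s)\}
\;\le\;\nu_q\,\alpha^{-q-1}\sum_{k=1}^Nf(\eta_k).
\end{align}
\end{lemma}

\begin{proof}
The current pairs contribute exactly $\sum_kf(\eta_k)$. Let $0=g_0<g_1<\dots<g_I$ be the distinct values of $\sigma_1,\dots,\sigma_N$. A superseded pair satisfies $g_i\le s<g_{i+1}\le\sigma_k$ for a unique $i$. Since the sequence $(\sigma_j)$ is nondecreasing, $g_{i+1}=\sigma_j$ for some $j\le k$, and so $D_{g_{i+1}}\le k$. Hence,
\begin{align}\label{eq:gap}
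s+T_{s,k}\le g_{i+1}<k .
\end{align}

Fix $i$, and shift time so that $g_i=0$ and $g_{i+1}=T$. To every superseded pair with $0\le s<T$ and $T_{s,k}>\alpha(k-s)$, assign the integer
\[
t(s,k)=k-s+\lfloor s/\alpha\rfloor .
\]
We have $t(s,k)\ge k\ge k-s$. Together with \eqref{eq:gap}, this gives
\[
T<t(s,k)<(s+T_{s,k})/\alpha\le T/\alpha .
\]
We claim that the assignment is injective. This is clear among pairs with the same $s$. Take two such pairs $(s,k)$ and $(s',k')$ with $s<s'$. If $D_{s'}>k$, then $k'>k$. Since $\lfloor s/\alpha\rfloor-s$ is nondecreasing in $s$, it follows that $t(s,k)<t(s',k')$. If $D_{s'}\le k$, then $s+T_{s,k}\le s'$, and
\[
t(s,k)<s'/\alpha<\lfloor s'/\alpha\rfloor+1\le t(s',k').
\]
This proves the claim. As $f$ is nondecreasing, the pairs under consideration contribute at most $\sum_{T<t\le T/\alpha}f(t)$.

Now, $f(t)\le f(T)(t/T)^q$ for $t\ge T$, and the reverse inequality holds for $t\le T$. Therefore,
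\[
\frac{\sum_{T<t\le T/\alpha}f(t)}{\sum_{t\le T}f(t)}
\le\frac{\sum_{t\le T/\alpha}t^q}{\sum_{t\le T}t^q}-1\le\nu_q\alpha^{-q-1}-1 .
\]
For $q=1$, the last step follows from $(T/\alpha)(T/\alpha+1)\le\alpha^{-2}T(T+1)$. For $q\ge2$, it follows from $\sum_{t\le T/\alpha}t^q\le(T/\alpha)^{q+1}$ and $\sum_{t\le T}t^q\ge T^{q+1}/(q+1)$.

Finally, undo the shift. For $g_i<k\le g_{i+1}$ we have $\sigma_k<g_{i+1}$, so that $\sigma_k\le g_i$ and $\eta_k\ge k-g_i$. Thus, $\sum_{t\le T}f(t)\le\sum_{g_i<k\le g_{i+1}}f(\eta_k)$. Summing over $i$ and adding the current pairs, we obtain \eqref{eq:count}.
\end{proof}

The following two lemmas bound the effect of selection on a Brownian motion. In both, $(Z_v)_{0\le v\le1}$ is a standard scalar Brownian motion with respect to a filtration $(\Hh_v)$, and $\xi$ is a real $\Hh_0$-measurable variable. Moreover, $\kappa$ is a stopping time with values in $[0,1]\cup\{\infty\}$, and $m=\Prob(\kappa=\infty)>0$. We write $\phi$ for the standard normal density, $\mathrm{He}_j$ for the probabilists' Hermite polynomial of degree $j$, and $\psi=\mathrm{He}_{2q+1}\phi$.

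The proof of the first lemma uses the duality between reflected and absorbed Brownian motion~\cite{siegmund}. Related comparisons appear in the majorization approach to remote estimation~\cite{lipsa} and in the time-reversed treatment of the inverse first-passage problem~\cite{ekstrom}.

\begin{lemma}\label{lem:compare}
Suppose that $\Prob(\kappa>v)\le Kmv^{-q-1}$ for all $v\in(0,1]$, and let $b>0$.
\begin{enumerate}
\item[(i)] If $\psi$ has no zero in $(0,b]$, then $\Prob(|Z_1-\xi|\le x\mid\kappa=\infty)\le K\psi(x)/\psi(b)$ for $0<x<b$.
\item[(ii)] If $\psi$ has no zero in $[b,\infty)$, then $\Prob(|Z_1|>x\mid\kappa=\infty)\le K\psi(x)/\psi(b)$ for $x>b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\ge0$ and $v\in(0,1]$, define
\[
U(y,v)=\begin{cases}
\Prob(\kappa>v,\ |Z_v-\xi|\le y)&\text{in case (i)},\\
\Prob(\kappa>v,\ |Z_v|>y)&\text{in case (ii)}.
\end{cases}
\]
We need to show that $U(x,1)\le Km\psi(x)/\psi(b)$.

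Let $X$ be an auxiliary Brownian motion absorbed at $0$, started at $y$ under $\Prob_y$. By the reflection principle, for $z>0$, $y\ge0$, and $0<r\le1$,
\[
\Prob(|z+Z_r|\le y)=\Prob_y(X_r\ge z).
\]
Let $0<v'<v$. In the definition of $U(y,v)$, enlarge $\{\kappa>v\}$ to $\{\kappa>v'\}$ and condition on $\Hh_{v'}$. Apply the last identity with $z=|Z_{v'}-\xi|$ in case (i), and its complement with $z=|Z_{v'}|$ in case (ii). These values are almost surely positive. In both cases, we obtain
\[
U(y,v)\le\EXP_y\big[U(X_{v-v'},v')\big].
\]
Hence, $U(X_r,1-r)$, $0\le r<1$, is a bounded submartingale under $\Prob_x$.

Let $\theta$ be the first time $r<1$ at which $X_r\in\{0,b\sqrt{1-r}\}$, with $\theta=1$ if there is no such time. Fix $r_0\in(0,1)$, and put $E=\{\theta\le r_0,\ X_\theta>0\}$. Apply optional sampling at $\theta\wedge r_0$ rounded up to the grid $2^{-j}r_0\mathbb{Z}$. On $E$, use $U(y,v)\le Kmv^{-q-1}$. The event $\{\theta\le r_0,\ X_\theta=0\}$ contributes nothing: in case (i) we have $U(0,v)=0$, and in case (ii) the event is empty. Letting $j\to\infty$, we get
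\begin{align}\label{eq:os}
U(x,1)\le Km\EXP_x\big[(1-\theta)^{-q-1};E\big]+\EXP_x\big[U(X_{r_0},1-r_0);\ \theta>r_0\big].
\end{align}
The last term tends to zero as $r_0\to1$. To see this, note that the density of $X_{r_0}$ on $(0,\infty)$ is at most $(2\pi r_0)^{-1/2}$. In case (i), $\theta>r_0$ forces $0<X_{r_0}<b\sqrt{1-r_0}$. In case (ii), it forces $X_{r_0}>0$, and $\int_0^\infty U(y,1-r_0)\,dy\le\EXP|Z_{1-r_0}|$.

The function $\Psi(y,v)=v^{-q-1}\psi(y/\sqrt v)/\psi(b)$ is a constant multiple of the spatial derivative of order $2q+1$ of the heat kernel. Therefore, $\Psi(X_r,1-r)$ stopped at $\theta\wedge r_0$ is a bounded martingale. By the hypothesis on the zeros of $\psi$, this martingale is nonnegative. Its final value on $E$ is $(1-\theta)^{-q-1}$. Thus, the first expectation in \eqref{eq:os} is at most $\Psi(x,1)=\psi(x)/\psi(b)$, and the result follows.
\end{proof}

We can now introduce the constants of the paper:
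\[
c_1=5-2\sqrt6,\qquad C_1=5+2\sqrt6,
\]
and, for $q\ge2$,
\[
c_q=\frac{8^{-q}}{12(q+1)^2},\qquad C_q=50\,q\ln(q+1).
\]

\begin{lemma}\label{lem:moments}
Suppose that $\Prob(\kappa>v)\le\nu_q\,m\,\big(1-(1-v)^{1/q}\big)^{-q-1}$ for all $v\in(0,1]$. Then
\[
\EXP[(Z_1-\xi)^2\mid\kappa=\infty]\ge c_q,\qquad \EXP[Z_1^2\mid\kappa=\infty]\le C_q .
\]
\end{lemma}

\begin{proof}
Let $q=1$. Lemma~\ref{lem:compare} applies with $K=1$ and $\psi(x)=(x^3-3x)\phi(x)$. Note that $x\psi(x)$ is the derivative of $-x^3\phi(x)$. For $b^2<3$, part (i) gives
\[
\EXP[(Z_1-\xi)^2\mid\kappa=\infty]\ge\int_0^b2x\Big(1-\frac{\psi(x)}{\psi(b)}\Big)dx=b^2+\frac{2b^2}{b^2-3}.
\]
For $b^2>3$, part (ii) gives
\[
\EXP[Z_1^2\mid\kappa=\infty]\le b^2+\int_b^\infty2x\,\frac{\psi(x)}{\psi(b)}\,dx=b^2+\frac{2b^2}{b^2-3}.
\]
The choices $b^2=3\mp\sqrt6$ yield $5\mp2\sqrt6$.

Let $q\ge2$. For the lower bound, take $v=1-2^{-q}$. Conditionally on $\Hh_v$, the variable $Z_1-\xi$ is Gaussian with variance $2^{-q}$. Hence,
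\[
\Prob(|Z_1-\xi|\le x\mid\kappa=\infty)\le\frac{\Prob(\kappa>v)}{m}\,2^{q/2}x\le K'x,
\qquad K'=(q+1)\,2^{q+1}2^{q/2}.
\]
The second moment is then at least $\int_0^{1/K'}2x(1-K'x)\,dx=1/(3K'^2)=c_q$.

For the upper bound, we have $1-(1-v)^{1/q}\ge v/q$, so Lemma~\ref{lem:compare} applies with $K=(q+1)q^{q+1}$. Put $j=2q+1$ and $b=4\sqrt j$. The zeros of $\mathrm{He}_j$ lie in $[-2\sqrt j,2\sqrt j]$, as they are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$. For $x\ge b$, this gives $\psi'(x)/\psi(x)\le2j/x-x\le-x/2$, and so $\psi(x)/\psi(b)\le e^{-(x^2-b^2)/4}$. By part (ii),
\begin{align*}
\EXP[Z_1^2\mid\kappa=\infty]&\le b^2+\int_0^\infty\min\{1,Ke^{-y/4}\}\,dy=b^2+4\ln K+4\\
&\le32q+20+4(q+2)\ln(q+1)\le C_q .\qedhere
\end{align*}
\end{proof}

With these lemmas in hand, we can prove the main theorem.

\begin{theorem}\label{thm:main}
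Let the direction $h$ have index $q$. For every causal protocol, every horizon $N$, and every admissible scalar sequence $(z_k)$,
\begin{align}
\sum_{k=1}^N\EXP(h^Tx_k-z_k)^2&\ge c_q\sum_{k=1}^N\EXP\big[h^T\Sigma_{\eta_k}h\big],\label{eq:lower}\\
\sum_{k=1}^N\EXP(h^Te_k)^2&\le C_q\sum_{k=1}^N\EXP\big[h^T\Sigma_{\eta_k}h\big].\label{eq:upper}
\end{align}
In particular, if $AWA^T\preceq W$, then
\begin{align}\label{eq:matrix}
(5-2\sqrt6)\sum_{k=1}^N\EXP\Sigma_{\eta_k}\preceq\sum_{k=1}^N\EXP[e_ke_k^T]\preceq(5+2\sqrt6)\sum_{k=1}^N\EXP\Sigma_{\eta_k},
\end{align}
and the left inequality holds for the error of every square-integrable admissible estimator.
\end{theorem}

\begin{proof}
Let $f(t)=h^T\Sigma_th$, with $f(0)=0$, and let $\Delta=\sum_{k=1}^N\EXP f(\eta_k)$. By adjoining independent Brownian bridges, we can write $w_j=W^{1/2}(\beta_{j+1}-\beta_j)$, where $\beta$ is a standard $n$-dimensional Brownian motion independent of $\G$. For real $r\ge0$, let $\tilde\F_r=\G\vee\sigma(\beta_y:y\le r)$.

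We first associate a killed Brownian motion with each pair $0\le s<k\le N$. Put $t=k-s$ and
\[
Y_r=f(t)^{-1/2}\int_s^{s+r}h^TA^{k-1-\lfloor y\rfloor}W^{1/2}\,d\beta_y,\qquad0\le r\le t .
\]
Then $Y_t=f(t)^{-1/2}h^T\varepsilon_{s,k}$. The variance $\chi(r)$ of $Y_r$ is continuous and nondecreasing, with $\chi(0)=0$ and $\chi(t)=1$. At integers $r$, the index condition gives
\begin{align}\label{eq:clock}
\chi(r)=1-\frac{f(t-r)}{f(t)}\le1-\Big(1-\frac rt\Big)^q .
\end{align}
Let $r(v)=\max\{r\in[0,t]:\chi(r)\le v\}$. Then $Z_v=Y_{r(v)}$ is a standard Brownian motion with respect to $\Hh_v=\tilde\F_{s+r(v)}$. It remains one after conditioning on $\{D_s\le k\}$, because this event belongs to $\Hh_0$.

On this event, let $\kappa=\chi(T_{s,k})$ if the pair is superseded, and $\kappa=\infty$ if it is current. We have
\[
\{\kappa\le v\}=\{D_j\le k\text{ for some integer }j\text{ with }s<j\le s+r(v)\}\in\Hh_v,
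\]
since $D_j$ is $\F_j$-measurable. Thus, $\kappa$ is a stopping time. By \eqref{eq:clock}, for $v\in(0,1]$,
\begin{align}\label{eq:alive}
\kappa>v\quad\Longrightarrow\quad T_{s,k}>\alpha\,(k-s),\qquad\text{where }\alpha=1-(1-v)^{1/q}.
\end{align}
Take $\xi=f(t)^{-1/2}\xi_{s,k}$, with $\xi_{s,k}$ given by Lemma~\ref{lem:shift} for $H=h^T$.

We now pool the pairs. Draw $(s,k)$ independently of everything else with probability proportional to $f(k-s)$, include it in $\Hh_0$, and condition on $D_s\le k$. Denote the resulting law by $\Prob^*$, and put $\Omega=\sum_{s<k}f(k-s)\Prob(D_s\le k)$. Under $\Prob^*$, the process $Z$ is still a Brownian motion, $\kappa$ is a stopping time, and $\xi$ is $\Hh_0$-measurable. Moreover,
\[
m=\Prob^*(\kappa=\infty)=\frac1\Omega\sum_{s<k}f(k-s)\Prob(\sigma_k=s)=\frac\Delta\Omega .
\]
By \eqref{eq:alive} and the expectation of \eqref{eq:count}, we have $\Prob^*(\kappa>v)\le\nu_q\alpha^{-q-1}m$. This is the hypothesis of Lemma~\ref{lem:moments}. Finally,
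\begin{align*}
\EXP^*[(Z_1-\xi)^2\mid\kappa=\infty]
&=\frac1\Delta\sum_{s<k}\EXP\big[(h^T\varepsilon_{s,k}-\xi_{s,k})^2;\ \sigma_k=s\big]
=\frac1\Delta\sum_{k=1}^N\EXP(h^Tx_k-z_k)^2,
\end{align*}
and likewise $\EXP^*[Z_1^2\mid\kappa=\infty]=\Delta^{-1}\sum_k\EXP(h^Te_k)^2$. This proves \eqref{eq:lower} and \eqref{eq:upper}. The predictor $\bar x_k$ is admissible by the proof of Lemma~\ref{lem:shift}. The remaining claims follow from Lemma~\ref{lem:index} by letting $h$ range over all directions.
\end{proof}

Theorem~\ref{thm:main} leaves room for the long stretches of large age and small error that were observed in~\cite{source}. For plants of finite index, however, it shows that no causal protocol can make them typical.

To examine the constants, we use \emph{renewal triggers}. After a transmission at time $s$, delivered at $s+1$, such a trigger transmits next at $s+T$. Here, $T\ge1$ is a bounded stopping time that is built in the same way in every cycle from the new noise and fresh randomization. Within a cycle, the ages are $t=1,\dots,T$ and the errors are $\varepsilon_{s,s+t}$. By the renewal-reward theorem, the ratio of the accumulated error to the accumulated age formula converges, as $N\to\infty$, to the ratio of the corresponding expected cycle sums.

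\begin{proposition}\label{prop:sharp}
Neither constant in \eqref{eq:matrix} can be improved, even for $n=1$ and $A=W=1$. As $q\to\infty$, the best constant in \eqref{eq:upper} is $\Theta(q\ln q)$, and the best constant in \eqref{eq:lower} is $e^{-\Theta(q)}$.
\end{proposition}

\begin{proof}
We use the following case of the theorem of Davis~\cite{davis}. For a scalar Brownian motion $\beta$, the infimum and the supremum of $\EXP\beta_\vartheta^4/\EXP\vartheta^2$ over stopping times with $0<\EXP\vartheta^2<\infty$ are $(3-\sqrt6)^2$ and $(3+\sqrt6)^2$. These are the fourth powers of the positive zeros of $\mathrm{He}_4$. By truncation, bounded stopping times suffice.

Let $A=W=1$, and fix a bounded $\vartheta$. The trigger interpolates the random walk of each cycle with Brownian bridges taken from $\G$, and so obtains a Brownian motion $\beta$. It evaluates $\vartheta$ on the path $(\beta_{\ell r}/\sqrt\ell)_{r\ge0}$ and sets $T=\lfloor\ell\vartheta\rfloor+1$. By scaling and dominated convergence, as $\ell\to\infty$,
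\[
\frac{\EXP\sum_{t=1}^T\beta_t^2}{\EXP\sum_{t=1}^Tt}\longrightarrow
\frac{\EXP\int_0^\vartheta\beta_r^2\,dr}{\EXP\vartheta^2/2}=\frac{\EXP\beta_\vartheta^4}{3\EXP\vartheta^2}.
\]
Since $(3\pm\sqrt6)^2/3=5\pm2\sqrt6$, the first claim follows.

For the second claim, Theorem~\ref{thm:main} gives one side of each estimate. For the other side, it suffices to treat odd $q=2n-1\ge3$, because index $q$ implies index $q+1$. Sample at unit times a chain of $n$ integrators driven by white noise. Then $W\succ0$ by controllability, and a suitably scaled output direction $h$ satisfies $h^T\Sigma_th=t^q$. Fix an integer $\ell\ge2$. The variable
\[
Y=\big(\ell^q-(\ell-1)^q\big)^{-1/2}h^TA^{\ell-1}w_s
\]
is standard normal and $\F_{s+1}$-measurable. Let $T=\ell$ on an event determined by $Y$, of probability $p$, and let $T=1$ otherwise. The expected cycle sum of the age formula is $1+p\sum_{t=2}^\ell t^q$.

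First, take $\ell=q$ and the event $\{|Y|>y\}$ with $p=q^{-q}$, so that $y^2\sim2q\ln q$. Since $(q-j)^q\le q^qe^{-j}$, the age sum is at most $3$. The error at age $\ell$ alone contributes at least $py^2(q^q-(q-1)^q)\ge y^2/2$. The ratio is thus at least $y^2/6$.

Next, take $\ell=2$ and the event $\{|Y|\le y\}$ with $y=2^{-q/3}$, so that $0.4y\le p\le y$. The error sum is at most $1+p(1+2^qy^2)\le3$, and the age sum is at least $0.4\cdot2^{2q/3}$. This completes the proof.
\end{proof}

We now return to the control problem and to the quantities in \eqref{eq:costs}.

\begin{corollary}\label{cor:control}
Let the plant have index $q$. Consider any causal protocol, admissible inputs, and horizon.
\begin{enumerate}
\item[(i)] We have $J\ge c_qJ_{\rm age}$. If the controller is the certainty-equivalent one, then also $J\le C_qJ_{\rm age}$.
\item[(ii)] There is a state-blind protocol, using additional independent randomization, whose delivery times have the same joint law with $\G$ as the given ones. With the certainty-equivalent controller, its excess cost is at most $J/c_q$.
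\end{enumerate}
For the class of plants with $AWA^T\preceq W$, the factor in (ii) is $5+2\sqrt6$ and is best possible.
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:main} to each nonzero row $h^T$ of $\Lambda^{1/2}L$, with $z_k$ equal to the corresponding entry of $-\Lambda^{1/2}u_k$, and add the results.

For (ii), the delivery times are a measurable function of the randomness in $\G$ and of the noise. Evaluate this function on an independent copy of the noise, and adjoin the copy to $\G$. The new protocol is state-blind and has the stated law. Its certainty-equivalent cost is $J_{\rm age}$, which is at most $J/c_q$ by (i).

For a state-blind protocol, $\{\sigma_k=s\}$ belongs to $\F_s$, while $\varepsilon_{s,k}$ is centered and independent of $\F_s$. By Lemma~\ref{lem:shift}, no admissible controller then costs less than $J_{\rm age}$. The last claim follows from Proposition~\ref{prop:sharp} with $A=B=W=Q=R=1$, since $1/c_1=5+2\sqrt6$.
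\end{proof}

In the loop of~\cite{source}, the protocol in (ii) runs the original trigger and controller on a simulated plant, using the true timestamps. It thus needs only the restricted information structure of that work and private randomization. Because the law of the traffic is unchanged, the bound holds under any constraints and prices on the traffic, such as limits on rate, energy, or burstiness. The optimality of the factor refers to a prescribed traffic law. A smaller factor may hold when only the mean rate is prescribed.

In the remainder of this section, we allow $\rho>1$. Let $0<p<1$. We call a causal protocol \emph{$p$-Bernoulli} if $D_s\in\{s+1,\infty\}$ for all $s$, and the variables $\delta_s=\mathbf{1}\{D_s=s+1\}$, $s\ge1$, are i.i.d.\ with $\Prob(\delta_s=0)=p$. These variables may depend on the noise. All $p$-Bernoulli protocols have the same age process in law, and
\begin{align}\label{eq:geom}
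\Prob(\eta_k=t)=(1-p)p^{t-1}\quad(1\le t<k),\qquad\Prob(\eta_k=k)=p^{k-1}.
\end{align}
Let $\omega>0$ be the smallest eigenvalue of $W$. Since $\tr\Sigma_t\ge\omega\rho^{2(t-1)}$, it follows that
\begin{align}\label{eq:diverge}
\EXP\tr\Sigma_{\eta_k}\ge(k-1)(1-p)\,\omega\qquad\text{if }p\rho^2\ge1 .
\end{align}

\begin{theorem}\label{thm:bern}
Let $A$ be arbitrary, and let $0<p<1$.
\begin{enumerate}
\item[(i)] Every $p$-Bernoulli protocol satisfies $\sup_k\EXP\|e_k\|^2<\infty$ if and only if $p\rho^2<1$.
\item[(ii)] There exist a $p$-Bernoulli protocol and an admissible estimator $(\hat x_k)$ with $\sup_k\EXP\|x_k-\hat x_k\|^2<\infty$ if and only if
\begin{align}\label{eq:threshold}
p\prod_{i=1}^n\max\{1,\sqrt p\,|\lambda_i|\}<1 .
\end{align}
In that case, one can take $\hat x_k=\bar x_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $p\rho^2\ge1$, the state-blind $p$-Bernoulli protocol has unbounded error by \eqref{eq:diverge}. Let $p\rho^2<1$. For $a>1$, H\"older's inequality, the moments of the Gaussian law, and \eqref{eq:geom} give
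\[
\EXP\big[\|\varepsilon_{k-t,k}\|^2;\ \eta_k=t\big]\le K_a\,\tr(\Sigma_t)\,p^{(t-1)(1-1/a)},
\]
where $K_a$ depends only on $a$. Since $(\tr\Sigma_t)^{1/t}\to\max\{1,\rho^2\}$, the right side is summable in $t$ for large $a$.

(ii) Suppose that \eqref{eq:threshold} fails. Let $l$ be the number of eigenvalues with $\sqrt p\,|\lambda_i|>1$, and let $\mu=|\lambda_1\cdots\lambda_l|$. Then $l\ge1$ and $p^{1+l/2}\mu\ge1$. We have $\Sigma_t\succeq\omega A^{t-1}(A^{t-1})^T$. By Weyl's inequality between singular values and eigenvalues, the product of the $l$ largest eigenvalues of $\Sigma_t$ is therefore at least $\omega^l\mu^{2(t-1)}$.

Let $1\le t<k$ and $s=k-t$, and take $\xi_{s,k}$ from Lemma~\ref{lem:shift} with $H=I$. It is independent of $\varepsilon_{s,k}$. Projecting onto the $l$ leading eigenvectors of $\Sigma_t$ and bounding the Gaussian density, we find
\[
\Prob(\|\varepsilon_{s,k}-\xi_{s,k}\|\le y)\le Ky^l\mu^{-(t-1)},\qquad y>0,
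\]
where $K$ depends only on $l$ and $\omega$. Choose $y$ so that the right side equals $\frac12\Prob(\eta_k=t)$. Then
\[
\EXP\big[\|x_k-\hat x_k\|^2;\ \eta_k=t\big]\ge\tfrac12\,y^2\Prob(\eta_k=t)
=K'\big(p^{1+l/2}\mu\big)^{2(t-1)/l}\ge K',
\]
with $K'>0$ independent of $k$ and $t$. Summing over $t<k$ shows that the error is unbounded.

Conversely, suppose that \eqref{eq:threshold} holds. We use the Gaussian-preserving stochastic trigger of Han \emph{et al.}~\cite{han}, with weights that depend on the age. By continuity, there are $r\in(1,p^{-1/2})$ and $\epsilon>0$ such that
\[
p\prod_{i=1}^n\max\{1,(|\lambda_i|+2\epsilon)/r\}\le1 .
\]
Choose real coordinates in which $A$ is block diagonal, the eigenvalues of each block $A_j$ have a common modulus $a_j$, and $\|A_j\|\le a_j+\epsilon$. Let $\Pi$ be block diagonal with blocks $\min\{1,r^2/(a_j+2\epsilon)^2\}\,I$. Then
\[
0\prec\Pi\preceq I,\qquad\det\Pi\ge p^2,\qquad A\Pi A^T\prec r^2I .
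\]
Take $\gamma_0$ so large that $\gamma_0A\Pi A^T+W\preceq\gamma_0r^2I$. Put $\gamma_t=\gamma_0r^{2t}$ and $G_t=(\Pi^{-1}-I)/\gamma_t$. At a time $k$ with $\eta_k=t$, the trigger uses a fresh coin to set $\delta_k=0$ with probability
\[
\alpha_t\exp\big(-\tfrac12e_k^TG_te_k\big),
\]
where $\alpha_t\in(0,1]$ is chosen below. This defines a causal protocol.

We show by induction that, given $\delta_1,\dots,\delta_{k-1}$, the error $e_k$ is centered Gaussian with a covariance $P_t$ that depends only on $t=\eta_k$ and satisfies $0\prec P_t\preceq\gamma_tI$. If $t=1$, then $e_k=w_{k-1}$ is independent of the past decisions, and $P_1=W\preceq\gamma_1I$. If the claim holds at time $k$, the conditional probability of silence is $\alpha_t\det(I+P_tG_t)^{-1/2}$. Since
\[
\det(I+P_tG_t)\le\det(I+\gamma_tG_t)=\det\Pi^{-1}\le p^{-2},
\]
we can choose $\alpha_t$ to make this probability exactly $p$. Given silence as well, $e_k$ is centered Gaussian with covariance $(P_t^{-1}+G_t)^{-1}\preceq\gamma_t\Pi$. Then $e_{k+1}=Ae_k+w_k$ is centered Gaussian, and
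\[
P_{t+1}\preceq\gamma_tA\Pi A^T+W\preceq r^{2t}(\gamma_0A\Pi A^T+W)\preceq\gamma_{t+1}I .
\]
This completes the induction. The probability of silence is $p$ after every history of decisions, so the protocol is $p$-Bernoulli. By \eqref{eq:geom}, $\EXP\|e_k\|^2\le n\gamma_0\sum_{t\ge1}p^{t-1}r^{2t}<\infty$.
\end{proof}

The condition in (i) is the classical threshold for independent losses~\cite{sinopoli}. When $p\rho^2\ge1$ and \eqref{eq:threshold} holds, two protocols with statistically identical traffic can have bounded and unbounded mean-square errors. This leads to the answer to the question in the title.

\begin{theorem}\label{thm:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\rho\le1$.
\item[(b)] There is $c>0$ such that $\sum_{k=1}^N\EXP\|x_k-\hat x_k\|^2\ge c\sum_{k=1}^N\EXP\tr\Sigma_{\eta_k}$ for all causal protocols, all admissible estimators, and all $N$.
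\item[(c)] There is $C<\infty$ such that $\sum_{k=1}^N\EXP\|e_k\|^2\le C\sum_{k=1}^N\EXP\tr\Sigma_{\eta_k}$ for all causal protocols and all $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:index} and Theorem~\ref{thm:main}, applied to the coordinate directions, (a) implies (b) and (c).

Let $\rho>1$, and take $p=\rho^{-2}$. The left side of \eqref{eq:threshold} equals $p<1$. Theorem~\ref{thm:bern} then gives a protocol with bounded error, while $\EXP\tr\Sigma_{\eta_k}\to\infty$ by \eqref{eq:diverge}. Thus, (b) fails.

To refute (c), fix $y>0$ and an integer $\ell\ge2$. Consider the renewal trigger with $T=\ell$ on $E=\{\|W^{-1/2}w_s\|^2>y\}$ and $T=1$ otherwise. By rotational invariance, $\EXP[w_sw_s^T;E]\succeq(y/n)\Prob(E)\,W$. The later noise is centered and independent of $w_s$. Hence, the expected cycle sum of $\|e_k\|^2$ is at least
\[
\sum_{t=1}^\ell\EXP\big[\|A^{t-1}w_s\|^2;E\big]\ge\frac yn\Prob(E)\tr\Sigma_\ell .
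\]
The expected cycle sum of $\tr\Sigma_{\eta_k}$ is at most $\tr W+\Prob(E)F_\ell$, where $F_\ell=\sum_{t\le\ell}\tr\Sigma_t$. From $F_\ell\ge\omega\rho^{2(\ell-1)}$, we get $\limsup_\ell F_\ell/F_{\ell-1}\ge\rho^2$, and so $\limsup_\ell\tr\Sigma_\ell/F_\ell\ge1-\rho^{-2}$. Any constant in (c) must therefore satisfy $C\ge y(1-\rho^{-2})/n$. Since $y$ is arbitrary, (c) fails.
\end{proof}

\section{Numerical Example}\label{sec:example}
Take a scalar plant with $B=1$, $W=1$, $Q=1$, and $R=0.1$, and let the silence probability be $p=0.9$. We compare the state-blind $p$-Bernoulli protocol with the trigger that, at age $t$, stays silent with probability
\[
\exp\Big(-\frac{(p^{-2}-1)\,e_k^2}{2P_t}\Big),\qquad P_1=1,\quad P_{t+1}=p^2A^2P_t+1 .
\]
The computation in the proof of Theorem~\ref{thm:bern} shows that this trigger is also $p$-Bernoulli, with conditional error variance $P_t$. Both protocols have packet rate $0.1$ and long-run mean age $10$. By \eqref{eq:geom}, their long-run mean-square errors are $1/(1-pA^2)$ and $1/(1-p^3A^2)$, respectively, with the value $\infty$ when the denominator is not positive.

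For $A=1$, these errors are $10$ and $3.69$. Looking at the state helps, but only to the extent permitted by Theorem~\ref{thm:main}. Indeed, every causal protocol with mean age $10$ has a mean-square prediction error between $1.01$ and $98.99$, whatever its delays.

For $A=1.1$, which is the plant in the example of~\cite{source}, we have $\Gamma\approx1.233$. The two thresholds of Theorem~\ref{thm:bern} are $A^{-2}\approx0.826$ and $A^{-2/3}\approx0.938$, and $p=0.9$ lies between them. The age formula predicts an infinite long-run cost, and it is correct for the state-blind protocol. The trigger attains a mean-square error of $8.48$ and an excess cost of $10.46$ per step with the same traffic statistics. For $p=0.95$, no $p$-Bernoulli protocol and no admissible estimator keep the mean-square error bounded.

\section{Conclusion}\label{sec:conclusion}
We asked whether the age of information still determines the cost of missing information in a linear Gaussian loop when communication depends on the state. For protocols in which the fate of each packet is independent of the noise after its timestamp, the age determines the accumulated mean-square error up to constant factors exactly when the plant has no exponentially unstable mode. When $AWA^T\preceq W$, the optimal factors are $5\pm2\sqrt6$, so that the scalar random walk is the extreme case among all dimensions, delays, and estimators. For unstable plants, the same Bernoulli traffic can lead to a bounded or an unbounded error, and we identified the exact range in which this happens. Networks with state-dependent preemption, non-Gaussian noise, and the exact constants for $q\ge2$ are not covered by our results.

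\end{document}
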